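# The Price of Uniform Normality in Estimating the Maximum Causal Set Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Causal Set Effect (MCSE) was introduced with an estimator meant to be both conservative and approximately normal. We determine how accurate any estimator can be if its normal approximation must hold uniformly, including near ties between treatments. We consider a balanced experiment with a fixed number of treatments and $n$ units per treatment. Outcomes are either Gaussian with known variance or arbitrarily distributed on $[0,1]$.

Suppose that the estimator's law must always lie within Kolmogorov distance $\varepsilon$ of some normal law, where $\varepsilon\to0$ and, for bounded outcomes, $\varepsilon\sqrt n\to\infty$. Then the minimax root mean squared error has exact order

$$\frac{\sqrt{\log(1/\varepsilon)}}{\sqrt n\,\log\log(1/\varepsilon)}.$$

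The center and scale of the normal law may depend arbitrarily on the outcome distributions. When the scale is fixed, we also find the leading constant, which for two treatments is a multiple of Bernstein's constant. Requiring conservativeness exactly doubles it. Letting the scale vary can lower either constant by a factor of at most $\sqrt3$.

## 1 Introduction

When a theory concerns many causes, a researcher may summarize their influence by comparing the best set of treatments with the worst. Markovich [2021] calls this contrast the MCSE and proposes a split-sample estimator for it. The estimator is conservative, meaning that its expectation never exceeds the truth. Proposition 4 of that paper also asserts asymptotic normality, and its proof does not exclude ties between treatments.

This combination suggests a way around a familiar obstacle. A maximum cannot be estimated without bias near a tie. But a researcher who accepts downward bias needs only that the estimator be normal around *some* value below the truth. Can an estimator have this property uniformly and still converge at the root-$n$ rate?

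We show that it cannot, in balanced experiments with Gaussian or bounded outcomes. We then find the size of the loss for a fixed number of treatments. It is remarkably small. With outcomes in $[0,1]$, a uniform normal approximation error of $n^{-\gamma}$, for $0<\gamma<1/2$, costs a factor of order $\sqrt{\log n}/\log\log n$. The lower bound covers every estimator, including every choice of weights and every cross-fitting scheme.

### 1.1 Related Work

Blumenthal and Cohen [1968] study the larger of two normal means, which has no unbiased estimator. Doss and Sethuraman [1989] show that in such problems vanishing bias forces diverging variance. The closest impossibility theorem is that of Hirano and Porter [2012], who rule out regular, locally unbiased and locally quantile-unbiased estimators of nondifferentiable functionals. Those properties tie the estimator's distribution to the true parameter. We constrain only its shape, leave its center and scale free, and obtain a sharp rate.

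Luedtke and van der Laan [2016] and Shi et al. [2020] obtain normal limits for optimal-value estimators at fixed distributions with ties. Fava [2026] proves a central limit theorem for a class of cross-fit estimators under nonregularity. Our question is what any estimator must lose when the approximation is uniform and its center is nonrandom.

Several of our tools come from earlier work. Approximation theory enters the estimation of nonsmooth functionals through Lepski et al. [1999] and Cai and Low [2011], and Koch et al. [2026] apply it to policy values. Cai and Low encounter Bernstein's constant as the dimension grows. Here the dimension is fixed, and the constant arises from the normality requirement. Polyanskiy and Wu [2019] use complex interpolation to analyze statistical limits.

Inverting Gaussian smoothing to remove bias goes back to Kolmogorov [1950]; see Stefanski [1989] for the version with imaginary noise. Lou et al. [2025] transform a Gaussian observation into an approximate draw from another family by constructing a signed kernel and repairing it. Our estimator follows that plan, with a kernel designed to meet our lower bound exactly.

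## 2 Framework

### 2.1 The Experiment and the Estimand

There are $J\ge2$ treatments, each of which may be a combination of many causes. Each is assigned to $n$ units. All outcomes are independent, and those under treatment $j$ have law $P_j$, mean $\mu_j$ and sample mean $\bar Y_j$. We consider two models for $P=(P_1,\dots,P_J)$.

- **Model G.** $P_j=\mathcal N(\mu_j,\sigma^2)$, with $\mu\in\mathbb R^J$ arbitrary and $\sigma>0$ known.
- **Model B.** The $P_j$ are arbitrary laws on $[0,1]$. In this model we set $\sigma=1/2$.

Fix $0<q\le1/2$. Since the treatments are equally likely,

$$\mathrm{MCSE}_q=h(\mu):=\max_{|\mathcal T'|,|\mathcal T''|\ge qJ}\left\{\frac1{|\mathcal T'|}\sum_{j\in\mathcal T'}\mu_j-\frac1{|\mathcal T''|}\sum_{j\in\mathcal T''}\mu_j\right\}.$$

The function $h$ is Lipschitz, satisfies $h(t\mu)=|t|h(\mu)$, and is unchanged when a constant is added to every coordinate. For $J=2$ it is $|\mu_1-\mu_2|$.

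An estimator $T$ may use auxiliary randomness, such as a sample split. Its risk is

$$\mathrm{Risk}(T)=\sup_P\big(\mathbb E_P(T-h(\mu))^2\big)^{1/2}.$$

It is *conservative* if $\mathbb E_PT\le h(\mu)$ for every $P$ in the model. Conservativeness alone does not affect the rate: subtracting a suitable multiple of $\sigma/\sqrt n$ from $h(\bar Y)$ gives a conservative estimator with risk $O(n^{-1/2})$.

### 2.2 Uniform Normality

**Definition.** An estimator $T$ is *$\varepsilon$-normal* if for every $P$ in the model there are numbers $m(P)$ and $s(P)>0$ such that

$$\sup_u\left|P(T\le u)-\Phi\left(\frac{u-m(P)}{s(P)}\right)\right|\le\varepsilon.$$

It is $\varepsilon$-normal *with fixed scale* if $s(P)$ can be chosen not to depend on $P$.

To see the difficulty, take $J=2$ in Model G and split the sample in half. The standardized differences in means, $D_1$ and $D_2$, are independent $\mathcal N(\theta,1)$ variables. With known variance and infinitely many Monte Carlo draws, the weights of Markovich [2021, Appendix B.1] give the estimate $(2\Phi(D_1)-1)D_2$.

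At a tie, this is a uniform variable on $[-1,1]$ times an independent standard normal. Its kurtosis is $27/5$ at every sample size, so unconditional normality fails. Binary weights give $\operatorname{sign}(D_1)D_2$, which is normal at the tie but is a mixture of two distinct normals at $\theta=1$.

### 2.3 An Approximation Constant

Let $\mathcal B$ be the class of entire functions $g$ on $\mathbb C^J$ that are real on $\mathbb R^J$ and satisfy

$$|g(z)|\le C(1+|z|)^p e^{|\operatorname{Im}z|}$$

for some $C$ and $p$. All vector norms are Euclidean. These are the real functions of polynomial growth whose frequencies lie in the unit ball. Define

$$A=\inf_{g\in\mathcal B}\ \sup_{x\in\mathbb R^J}|g(x)-h(x)|.$$

Bernstein's constant $\beta=0.28016\ldots$ is the least uniform error in approximating $|x|$ on $\mathbb R$ by entire functions of exponential type at most one. See Lubinsky [2007] for this characterization, which is due to Bernstein, and Varga and Carpenter [1985] for the value.

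**Proposition 1.** *We have $0<\beta\max_{|\mathbf e|=1}h(\mathbf e)\le A<\infty$. If $J=2$, then $A=\sqrt2\,\beta$.*

Throughout, we write

$$L=\log(1/\varepsilon),\qquad \ell=\sqrt{2L},\qquad \rho=\frac{\ell}{2\log\ell}\sim\frac{\sqrt{2\log(1/\varepsilon)}}{\log\log(1/\varepsilon)}.$$

**Assumption 1.** *$J$ and $q$ are fixed, and limits are taken along a sequence of pairs $(n,\varepsilon)$ with $\varepsilon\to0$. In Model B, also $\varepsilon\sqrt n\to\infty$.*

## 3 The Cost of Normality

**Theorem 2.** *Under Assumption 1, in either model, every $\varepsilon$-normal estimator satisfies*

$$\mathrm{Risk}(T)\ge\left(\frac A{\sqrt3}-o(1)\right)\frac{\sigma\rho}{\sqrt n}.$$

*If it has fixed scale, then*

$$\mathrm{Risk}(T)\ge(A-o(1))\frac{\sigma\rho}{\sqrt n}.$$

*For conservative estimators, both bounds hold with $2A$ in place of $A$.*

The idea for fixed scale is as follows. Measure the means in standard errors. To precision $\varepsilon$, the expectation of a bounded statistic contains no frequencies above $\ell$. An estimator that is nearly normal around $m$ supplies nearly unbiased estimators of the powers of $m$, up to order $k\approx L/\log\ell$. Taking a $k$th power multiplies frequencies by $k$, so $m$ can contain none above $\ell/k\approx1/\rho$. Such a function must miss $h$ by about $A\rho$ somewhere.

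**Corollary 3.** *Fix $J$ and $q$. In either model, if $T_n$ is $\varepsilon_n$-normal and $\varepsilon_n\to0$ as $n\to\infty$, then $\sqrt n\,\mathrm{Risk}(T_n)\to\infty$.*

*Proof.* Apply Theorem 2 with $\varepsilon=\max(\varepsilon_n,n^{-1/4})$. $\square$

## 4 Restoring Normality With Complex Noise

We now construct an estimator that attains the fixed-scale bound. Fix $0<\delta<1/3$ and choose $g\in\mathcal B$ with $\sup|g-h|\le A+\delta$. Put

$$B=\frac1{(1+2\delta)\rho},\qquad m(z)=\frac{g(Bz)}B,\qquad s=\delta\rho,\qquad v=\frac2\delta.$$

The target density, extended to complex parameters, is

$$G(z,u)=\frac1{\sqrt{2\pi}\,s}\exp\left(-\frac{(u-m(z))^2}{2s^2}\right).$$

For independent $W\sim\mathcal N(0,vI)$ and $V\sim\mathcal N(0,(v+1)I)$, define

$$K(x,u)=\mathbb E\big[G(x+W+iV,u)\,\mathbb 1\{|V|\le v\ell\}\big].$$

This is real by the symmetry of $V$. The extra unit of variance in the imaginary noise offsets the sampling noise. The estimator has three steps.

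1. In Model G, put $\sigma_*=\sigma$ and $X=\sqrt n\,\bar Y/\sigma$. In Model B, put $\sigma_*^2=(1+2\delta)/4$ and
$$X_j=\Big(\sqrt n\,\bar Y_j+\sqrt{\sigma_*^2-\hat\sigma_j^2}\;Z_j\Big)\Big/\sigma_*.$$
Here $\hat\sigma_j^2\le1/4$ is the sample variance with divisor $n$, and the $Z_j$ are fresh independent standard normals.
2. Draw $U$ from the density proportional to $K(X,u)$ on the interval $|u-m(X)|\le2\ell s$.
3. Report
$$T=\frac{\sigma_*}{\sqrt n}\,U\qquad\text{or}\qquad T^{\mathrm{Cons}}=\frac{\sigma_*}{\sqrt n}\left(U-\frac{A+\delta}B-1\right).$$

**Theorem 4.** *Under Assumption 1, in either model and for each fixed $\delta$, the following statements eventually hold. The kernel is positive on the interval in step 2, for every value of $X$. Both estimators are $\varepsilon$-normal with fixed scale, even in total variation. The estimator $T^{\mathrm{Cons}}$ is conservative, and*

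$$\mathrm{Risk}(T)\le(A+C_0\delta)\frac{\sigma\rho}{\sqrt n},\qquad \mathrm{Risk}(T^{\mathrm{Cons}})\le(2A+C_0\delta)\frac{\sigma\rho}{\sqrt n},$$

*where $C_0$ depends only on $A$.*

Since $\delta$ is arbitrary, Theorems 2 and 4 give the following.

**Corollary 5.** *Under Assumption 1, the minimax risk over $\varepsilon$-normal estimators has order $\sigma\rho/\sqrt n$, with or without conservativeness. With fixed scale it is asymptotic to $A\sigma\rho/\sqrt n$. With fixed scale and conservativeness it is asymptotic to $2A\sigma\rho/\sqrt n$.*

For example, take two treatments, outcomes in $[0,1]$, and $\varepsilon=n^{-\gamma}$ with $0<\gamma<1/2$. The minimax risk over conservative, fixed-scale $\varepsilon$-normal estimators is

$$(2\beta+o(1))\,\frac{\sqrt{\gamma\log n}}{\sqrt n\,\log\log n}.$$

## 5 Conclusion

In the experiments studied here, accepting bias does not reconcile uniform normality with root-$n$ accuracy. A conservative estimator can nevertheless be very nearly normal at a very small cost in rate.

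The results are asymptotic for fixed $J$. Because $\rho$ grows so slowly, the leading term is not a numerical guide at ordinary sample sizes. We have evaluated $A$ only for $J=2$, and we do not know whether the factor $\sqrt3$ can be removed. Finally, the lower bound concerns the estimator's unconditional distribution. It does not preclude valid root-$n$ confidence bounds, or conditional normality around the effect of data-selected sets.

## A Proofs

We write $\varphi_t(z)=(2\pi t)^{-J/2}\exp(-z\cdot z/(2t))$, where the dot product is bilinear. Positive constants $c$ and $C$ may change between lines and never depend on $n$ or $\varepsilon$. Inequalities are asserted for sufficiently small $\varepsilon$. Any fixed power of $\ell$ is $e^{o(L)}$.

### A.1 Proof for Proposition 1

*Proof.* The restriction of $g\in\mathcal B$ to the line spanned by a real unit vector $\mathbf e$ has exponential type at most one. Since $h(t\mathbf e)=|t|h(\mathbf e)$, the lower bound follows.

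For finiteness, take a real even function of integral one whose Fourier transform is smooth and supported in the unit ball. Its convolution with $h$ belongs to $\mathcal B$ by the Paley–Wiener theorem. The convolution is within a constant of $h$ because $h$ is Lipschitz.

For $J=2$, let $g_1$ have type at most one and approximate $|x|$ to within $\beta+\delta$. We may take it real on $\mathbb R$. The Phragmén–Lindelöf principle gives $|g_1(z)|\le C(1+|z|)e^{|\operatorname{Im}z|}$. Thus $\sqrt2\,g_1((z_1-z_2)/\sqrt2)$ belongs to $\mathcal B$ and has error at most $\sqrt2(\beta+\delta)$. Let $\delta\to0$. $\square$

### A.2 Three Lemmas

**Lemma 6.** *Suppose that $T$ is within Kolmogorov distance $\varepsilon$ of $\mathcal N(m,s^2)$ and that $\operatorname{Var}T\le R^2$. As $\varepsilon\to0$, uniformly over such variables, $s\le(1+o(1))R$ and $|m-\mathbb ET|=o(R)$.*

*Proof.* Consider any sequence of such variables. Then $S=(T-m)/s$ converges in law to a standard normal. For an independent copy $S'$, Fatou's lemma applied to $\operatorname{Var}S=\frac12\mathbb E(S-S')^2$ gives $\liminf\operatorname{Var}S\ge1$. This proves the first claim.

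The variables $(T-m)/R=(s/R)S$ are therefore tight and have variance at most one. By Chebyshev's inequality their means are bounded, so they are bounded in $L^2$. Every subsequential limit is a centered, possibly degenerate, normal. By uniform integrability, the means tend to zero. $\square$

**Lemma 7.** *If $T$ is within Kolmogorov distance $2\varepsilon$ of $N\sim\mathcal N(m,s^2)$, then every bounded Lipschitz $f$ satisfies*

$$|\mathbb Ef(T)-\mathbb Ef(N)|\le C\varepsilon\big(\|f\|_\infty+\ell s\operatorname{Lip}(f)\big).$$

*Proof.* Each variable leaves $[m-\ell s,m+\ell s]$ with probability $O(\varepsilon)$. Clip both to this interval and integrate by parts. $\square$

**Lemma 8.** *Let $0<b\le\ell$, let $k\ge0$ be an integer, and let $\Lambda_0,\Lambda_1\ge e^{-L}$. Suppose that $\psi$ is entire, that $|\psi|\le e^{4L}$ on the strip $0\le\operatorname{Im}\zeta\le b$, and that for real $|t|\le\ell^3$,*

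$$|\psi(t)|\le\Lambda_0(1+|t|/\rho)^k,\qquad|\psi(t+ib)|\le\Lambda_1(1+|t|/\rho)^k.$$

*Then, for $0\le y\le b$,*

$$|\psi(iy)|\le e\,\big[\sqrt2(1+y/\rho)\big]^k\Lambda_0^{1-y/b}\Lambda_1^{y/b}.$$

*Proof.* Consider $\psi(\zeta)e^{-\zeta^2/\ell^2}(1-i\zeta/\rho)^{-k}$. On the strip, with $t=\operatorname{Re}\zeta$,

$$|e^{-\zeta^2/\ell^2}|\le e^{1-t^2/\ell^2},\qquad |1-i\zeta/\rho|\ge\max\left(1,\frac{1+|t|/\rho}{\sqrt2}\right).$$

The function is bounded on the strip, and for $|t|>\ell^3$ its modulus is at most $e^{1+4L-\ell^4}\le e^{1-L}$. Its bounds on the two edges are therefore $e2^{k/2}\Lambda_0$ and $e2^{k/2}\Lambda_1$. Apply Hadamard's three-lines theorem at $\zeta=iy$. $\square$

### A.3 Proof for Theorem 2

We deduce the theorem from the following statement.

**Claim.** *Let $T$ be a randomized function of $X\sim\mathcal N(\theta,I)$. Suppose that, along a sequence $\varepsilon\to0$ and for all $|\theta|\le\ell^4$, its law is within Kolmogorov distance $2\varepsilon$ of $\mathcal N(m(\theta),s(\theta)^2)$, where*

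$$|m(\theta)-h(\theta)|\le a\rho,\qquad s(\theta)\le C\rho$$

*for constants $a$ and $C$. Then $a\ge A/\sqrt3$. If $s$ does not depend on $\theta$, then $a\ge A$.*

**Reduction to the claim.** Suppose that the risk is at most $a_0\sigma\rho/\sqrt n$ along a subsequence. Multiply the estimator and its target by $\sqrt n/\sigma$. Lemma 6 gives $s=O(\rho)$ and $|m-h|\le(a_0+o(1))\rho$. For a conservative estimator it gives

$$-(a_0+o(1))\rho\le m-h\le o(\rho).$$

In that case, adding $a_0\rho/2$ to the estimator makes $|m-h|\le(a_0/2+o(1))\rho$.

In Model G, sufficiency lets us regard the estimator as a randomized function of $X=\sqrt n\,\bar Y/\sigma$. The claim then proves the theorem.

In Model B, restrict to Bernoulli outcomes with means $\mu_j=1/2+\theta_j/(2\sqrt n)$, where $|\theta|\le\ell^4=O(\log^2n)$. The rescaled target is $h(\theta)$. Given $X\sim\mathcal N(\theta,I)$, round $n/2+\sqrt nX_j/2$ to the nearest integer in $[0,n]$, and place that many successes at random among the units of treatment $j$.

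A binomial law with variance $w$ is within $C/\sqrt w$ in total variation of the law obtained by rounding a normal variable with the same mean and variance [Chen et al., 2011, Theorem 7.1]. Changing the normal variance to $n/4$ costs a further $O(\ell^8/n)$. The simulated experiment is thus within $O(n^{-1/2})=o(\varepsilon)$ of the real one. Apply the claim to the estimator computed from the simulated data.

**Preparation for the claim.** For bounded measurable $f$ and $z\in\mathbb C^J$, define

$$\mathbb E_zf(T)=\int\mathbb E[f(T)\mid X=x]\,\varphi_1(x-z)\,dx.$$

This function is entire, agrees with the usual expectation for real $z$, and satisfies

$$|\mathbb E_zf(T)|\le\|f\|_\infty e^{|\operatorname{Im}z|^2/2}.\tag{1}$$

We will construct entire functions $g_\varepsilon$ such that $g_\varepsilon(w)=m(\rho w)/\rho+o(1)$ for each real $w$, and such that on each compact set, eventually,

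$$|g_\varepsilon(w)|\le C(1+|w|)^2e^{\kappa|\operatorname{Im}w|}.\tag{2}$$

The constant $C$ will not depend on the compact set. By Montel's theorem, a subsequence then converges to an entire function $g$ obeying (2). On $\mathbb R^J$ this limit is real and satisfies $|g-h|\le a$. Since $\kappa g(\cdot/\kappa)\in\mathcal B$, homogeneity of $h$ gives

$$a\ge A/\kappa.\tag{3}$$

Fix $0<\delta<1/3$. For $w$ in a fixed compact set, write $\rho w=x+iy\mathbf e$, with $x$ real, $y\ge0$ and $\mathbf e$ a real unit vector. Both $|x|$ and $y$ are $O(\rho)=o(\ell)$. We apply Lemma 8 along lines $\zeta\mapsto x+\zeta\mathbf e$. For real $|t|\le\ell^3$ and some constant $c_0\ge1$,

$$|m(x+t\mathbf e)|\le c_0\rho(1+|w|)(1+|t|/\rho).\tag{4}$$

**Fixed scale.** Put $\lambda=1/(\rho\ell)$ and $k=\lfloor(1-\delta)L/\log\ell\rfloor$. For $1\le j\le k$, expand

$$\sin^j(\lambda u)=\sum_{|r|\le j}c_{jr}e^{ir\lambda u},\qquad\sum_r|c_{jr}|=1,$$

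and define

$$f_j(u)=\sum_r c_{jr}e^{r^2\lambda^2s^2/2}e^{ir\lambda u},\qquad M_j(z)=\mathbb E_zf_j(T).$$

The expectation of $f_j$ under $\mathcal N(m,s^2)$ is exactly $\sin^j(\lambda m)$. Since $k^2\lambda^2s^2=O(L/\log^2\ell)$, both $\|f_j\|_\infty$ and $\operatorname{Lip}(f_j)$ are at most $e^{o(L)}$, uniformly in $j$. Lemma 7 gives

$$|M_j(\theta)-\sin^j(\lambda m(\theta))|\le e^{-L+o(L)}\qquad(|\theta|\le\ell^4).\tag{5}$$

For $j<k$, let $D_j=M_1M_j-M_{j+1}$. By (5), its modulus is at most $e^{-L+o(L)}$ on this real ball. By (1), its modulus is at most $e^{2L+o(L)}$ when $|\operatorname{Im}z|\le\ell$. Since $y=o(\ell)$, Lemma 8 with exponent zero and $b=\ell$ yields

$$|D_j(\rho w)|\le e^{-L+o(L)}.\tag{6}$$

We next bound $M_k$. The error in (5) is smaller than $\ell^{-k}$, because $\ell^{-k}\ge e^{-(1-\delta)L}$. By (1), (4) and (5), Lemma 8 applies with exponent $k$, $b=\ell$, and

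$$\Lambda_0=\left(\frac{2c_0(1+|w|)}\ell\right)^k,\qquad\Lambda_1=e^{L+o(L)}.$$

It gives

$$|M_k(\rho w)|^{1/k}\le\frac{C(1+|w|)^2}\ell\exp\left\{\frac y\ell\left(\log\ell+\frac{L+o(L)}k\right)\right\}.$$

Now $y\log\ell/\ell=|\operatorname{Im}w|/2$ and $1+(1-\delta)^{-1}<2(1+\delta)$. Hence $|M_k(\rho w)|\le Q^k$, where

$$Q=\frac{C(1+|w|)^2}\ell e^{(1+\delta)|\operatorname{Im}w|}$$

and we take $C\ge1$. Note that $Q\to0$ and $Q^k\ge e^{-(1-\delta)L}$.

The identity $M_1^k-M_k=\sum_{j=1}^{k-1}M_1^{k-1-j}D_j$ and (6) show that, at $\rho w$,

$$|M_1|^k\le Q^k+e^{-L+o(L)}\max(1,|M_1|^k).$$

This first forces $|M_1|\le1$, and then gives $|M_1|^k\le2Q^k$. So $g_\varepsilon(w)=\ell M_1(\rho w)$ satisfies (2) with $\kappa=1+\delta$. For real $w$, (5) gives

$$g_\varepsilon(w)=\ell\sin\left(\frac{m(\rho w)}{\rho\ell}\right)+o(1)=\frac{m(\rho w)}\rho+o(1).$$

Apply (3) and let $\delta\to0$ to obtain $a\ge A$.

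**Arbitrary scale.** Let $\bar T$ be $T$ clipped to $[-\ell^5,\ell^5]$. For real $|\omega|\le\omega_0:=\ell/\rho$, define

$$M(z)=\mathbb E_z\bar T,\qquad S(z)=\mathbb E_z\bar T^2-M(z)^2,\qquad F(z,\omega)=\mathbb E_ze^{i\omega\bar T},$$

$$D(z,\omega)=\partial_\omega F(z,\omega)-\big(iM(z)-\omega S(z)\big)F(z,\omega).$$

For real $|\theta|\le\ell^4$, the clipping points are at least $c\ell^4s(\theta)$ away from $m(\theta)$. By Lemma 7, the quantities $M,S,F,\partial_\omega F$ therefore differ by at most $e^{-L+o(L)}$ from their values under the unclipped law $\mathcal N(m(\theta),s(\theta)^2)$. Under that law, $D$ vanishes. Thus $|D(\theta,\omega)|\le e^{-L+o(L)}$.

By (1), $|D(z,\omega)|\le e^{3|\operatorname{Im}z|^2/2+o(L)}$ everywhere. Apply Lemma 8 with exponent zero, $b=\ell/\sqrt3$ and $\Lambda_1=e^{L+o(L)}$. Writing $b_0=\ell/(2\sqrt3)$, we obtain

$$|D(z,\omega)|\le e^{-\delta L+o(L)}\quad\text{if }|\operatorname{Re}z|\le\ell^4/2\text{ and }|\operatorname{Im}z|\le(1-\delta)b_0.\tag{7}$$

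Fix such a $z$ and put $\chi(\omega)=i\omega M(z)-\omega^2S(z)/2$. Since $F(z,0)=1$,

$$F(z,\omega)e^{-\chi(\omega)}=1+\int_0^\omega e^{-\chi(t)}D(z,t)\,dt.$$

Choose the sign of $\omega=\pm\omega_0$ so that

$$\operatorname{Re}\chi(\omega)=\omega_0|\operatorname{Im}M(z)|-\tfrac12\omega_0^2\operatorname{Re}S(z).$$

If this is positive, then $\operatorname{Re}\chi\ge0$ between $0$ and $\omega$. In that case (7) gives $|F(z,\omega)|\ge e^{\operatorname{Re}\chi(\omega)}/2$, while (1) gives $|F(z,\omega)|\le e^{L/12}$. So in every case $\operatorname{Re}\chi(\omega)\le L$. Rearranging,

$$|\operatorname{Im}M(z)|\le\frac\ell{2\rho}\big(\rho^2+\operatorname{Re}S(z)\big).\tag{8}$$

Take a real $x'$ with $|x'|\le\ell^4/4$. By (8), the harmonic function $\zeta\mapsto\rho^2+\operatorname{Re}S(x'+\zeta\mathbf e)$ is nonnegative on $|\zeta|\le(1-\delta)b_0$. Its value at zero is $O(\rho^2)$. Harnack's inequality bounds it by $C\rho^2$ on $|\zeta|\le(1-2\delta)b_0$, where (8) now gives $|\operatorname{Im}M|\le C\ell\rho$. By the Borel–Carathéodory inequality,

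$$|M(x'+\zeta\mathbf e)-M(x')|\le C\ell\rho\qquad\text{for }|\zeta|\le b_1:=(1-3\delta)b_0.$$

Together with (4), this lets us apply Lemma 8 to $M$, with exponent one, $b=b_1$, $\Lambda_0=C\rho(1+|w|)$ and $\Lambda_1=\ell\Lambda_0$. The result is

$$|M(\rho w)|\le C\rho(1+|w|)^2\ell^{y/b_1}=C\rho(1+|w|)^2\exp\left(\frac{\sqrt3\,|\operatorname{Im}w|}{1-3\delta}\right).$$

So $g_\varepsilon(w)=M(\rho w)/\rho$ satisfies (2) with $\kappa=\sqrt3/(1-3\delta)$, and it equals $m(\rho w)/\rho+o(1)$ for real $w$. Apply (3) and let $\delta\to0$ to obtain $a\ge A/\sqrt3$. This proves the claim and the theorem. $\square$

### A.4 Proof for Theorem 4

*Proof.* Constants in this proof may depend on $\delta$ and $g$. All estimates are uniform in the real vectors $x$ and $\theta$.

**Step 1: bounds on the target.** For a real unit vector $\mathbf e$, the function

$$\zeta\longmapsto e^{i\zeta}\,\frac{g(x+\zeta\mathbf e)-g(x)}{1-i\zeta}$$

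has polynomial growth in the upper half-plane. On the real axis it is bounded uniformly in $x$ and $\mathbf e$, because $g-h$ is bounded and $h$ is Lipschitz. By Phragmén–Lindelöf, the same bound holds throughout the half-plane. Cauchy's estimates then bound the first two derivatives of $g$ on $|\operatorname{Im}z|\le1$. After rescaling, we have

$$|\nabla m(z)|\le C,\qquad\|\nabla^2m(z)\|\le CB\qquad(|\operatorname{Im}z|\le1/B),\tag{9}$$

and, for every real $\eta$,

$$\frac{|m(x+i\eta)-m(x)|}s\le d(|\eta|),\qquad d(y):=\frac{Cye^{By}}s.\tag{10}$$

Put $\alpha=(1+\delta)/2$ and $y_*=\alpha\ell$. Then $e^{By_*}=\ell^{(1+\delta)/(1+2\delta)}$, so $d(y_*)=o(\ell)$. For every $z$ we have $\int G(z,u)\,du=1$, and

$$\int|G(z,u)|\,du=e^{(\operatorname{Im}m(z))^2/(2s^2)}\le e^{o(L)}\qquad(|\operatorname{Im}z|\le y_*).\tag{11}$$

By (10), $G(\cdot,u)$ is bounded on every set with bounded imaginary part. We may therefore shift Gaussian contours. For $W_t\sim\mathcal N(0,tI)$ and real $\xi,\eta$,

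$$\mathbb EG(x+W_t+i\xi,u)=\int G(x+w+i\eta,u)\,\varphi_t\big(w-i(\xi-\eta)\big)\,dw.\tag{12}$$

In particular,

$$|\mathbb EG(x+W_t+i\xi,u)|\le e^{|\xi-\eta|^2/(2t)}\,\mathbb E|G(x+W_t+i\eta,u)|.\tag{13}$$

**Step 2: the signed kernel reproduces the target.** If $X\sim\mathcal N(\theta,I)$, then

$$\mathbb EK(X,u)=\int_{|\xi|\le v\ell}\varphi_{v+1}(\xi)\,\mathbb EG(\theta+W_{v+1}+i\xi,u)\,d\xi.$$

By (12) with $\eta=0$, the integrand equals

$$\varphi_{v+1}(0)\int G(\theta+w,u)\varphi_{v+1}(w)e^{iw\cdot\xi/(v+1)}\,dw.$$

By Fourier inversion, its integral over all of $\mathbb R^J$ is $G(\theta,u)$. To justify absolute convergence and bound the omitted part, use (13) with $\eta=y_*\xi/|\xi|$. Together with (11), this gives

$$
\begin{aligned}
\int|\mathbb EK(X,u)-G(\theta,u)|\,du
&\le e^{o(L)}\int_{|\xi|>v\ell}\exp\left(-\frac{|\xi|y_*-y_*^2/2}{v+1}\right)d\xi\\
&\le\exp\left(-\frac{2\alpha v-\alpha^2}{v+1}L+o(L)\right)=o(\varepsilon).
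\end{aligned}\tag{14}
$$

The last step uses $2\alpha v=v+2$ and $\alpha<1$.

**Step 3: the tails of the kernel are negligible.** Fix $x$ and $u$, and write

$$\tau=\frac{u-m(x)}s,\qquad\Delta(w)=\frac{m(x+w)-m(x)}s,\qquad H(\zeta)=\mathbb E\,e^{\tau\Delta(W+\zeta)-\Delta(W+\zeta)^2/2}.$$

The function $H$ is entire, and

$$\frac{K(x,u)}{G(x,u)}=\int_{|\xi|\le v\ell}\varphi_{v+1}(\xi)H(i\xi)\,d\xi.\tag{15}$$

Apply (13) with $t=v$ and $\eta=\alpha\xi/v$, and put $y=|\eta|\le y_*$. The Gaussian exponents combine to

$$-\frac{|\xi|^2}{2(v+1)}+\frac{|\xi-\eta|^2}{2v}=\frac{|\xi|^2}{v^2}\left(\frac v{2(v+1)}-\alpha+\frac{\alpha^2}{2v}\right)\le-\frac{\delta y^2}4.$$

By (9) and (10), $|\Delta(W+i\eta)|\le C|W|/s+d(y)$ and $|\operatorname{Im}\Delta(W+i\eta)|\le d(y)$. It follows that

$$\varphi_{v+1}(\xi)|H(i\xi)|\le C\exp\left(-\frac{\delta y^2}4+\frac{C\tau^2}{s^2}+|\tau|d(y)+\frac{d(y)^2}2\right).\tag{16}$$

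For $|\tau|>2\ell$, the last three terms in the exponent are uniformly $o(\tau^2)$. Hence

$$\int_{|u-m(x)|>2\ell s}|K(x,u)|\,du\le C\int_{|\tau|>2\ell}e^{-(1/2-o(1))\tau^2}\,d\tau=o(\varepsilon).\tag{17}$$

**Step 4: the rest of the kernel is positive.** Let $|\tau|\le2\ell$ and put $r=\log^2\ell$. Then $\tau^2/s^2=O(r)$ and

$$|\tau|d(y)+d(y)^2/2\le Cye^{By}\log\ell.$$

The function $y\mapsto e^{By}\log\ell/y$ is convex, and it tends to zero at both endpoints of $[\alpha r/v,y_*]$. So for $|\xi|\ge r$, the exponent in (16) is at most $-\delta y^2/8$. The part of (15) with $|\xi|\ge r$ therefore has absolute integral $O(e^{-cr^2})$.

For the remaining part, put $p=\tau\nabla m(x)/s$, so that $|p|^2=O(r)$. By (9) and Taylor's theorem, for $|\operatorname{Im}w|\le1/B$,

$$\tau\Delta(w)-\tfrac12\Delta(w)^2=p\cdot w+R(w),\qquad|R(w)|\le\frac{Cr}\ell|w|^2.$$

Tilting the law of $W$ by $e^{p\cdot W}$ shows that, uniformly for $|\zeta|=O(r)$,

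$$H(\zeta)=e^{p\cdot\zeta+v|p|^2/2}\,\mathbb Ee^{R(W+vp+\zeta)}=e^{p\cdot\zeta+v|p|^2/2}(1+o(1)).\tag{18}$$

Here we used $|e^R-1|\le e^{|R|}-1$ and $r^3/\ell\to0$.

Choose orthonormal coordinates with $p$ along the first axis. Up to an error $O(e^{-cr^2})$, we may integrate in (15) over the cube $[-r,r]^J$. Shift the contour of the first coordinate by $i(v+1)|p|$. By (18), the integrand on the two connecting sides is at most $Ce^{-r^2/(2(v+1))+C|p|^2}$, so these sides also contribute $O(e^{-cr^2})$. On the shifted cube the integrand is

$$\varphi_{v+1}\big(\xi+i(v+1)p\big)\,H\big(i\xi-(v+1)p\big)=\varphi_{v+1}(\xi)\,e^{-|p|^2/2}(1+o(1)).$$

Consequently,

$$\frac{K(x,u)}{G(x,u)}=e^{-|p|^2/2}(1+o(1))+O(e^{-cr^2}).$$

The left side is real and $|p|^2=O(r)$. Therefore $K(x,u)>0$.

**Step 5: Model G.** Since $v^2>v+1$,

$$\int K(x,u)\,du=\mathbb P(|V|\le v\ell)=1-o(\varepsilon).$$

By (17) and Step 4, the conditional density of $U$ given $X=x$ is well defined and is within $o(\varepsilon)$ of $K(x,\cdot)$ in $L^1$. By (14), the law of $U$ is within $o(\varepsilon)$ of $\mathcal N(m(\theta),s^2)$ in total variation, where $\theta=\sqrt n\,\mu/\sigma_*$.

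Couple $U$ to a variable $N$ with this normal law so that $\mathbb P(U\ne N)\le\varepsilon$. Since $|U-m(\theta)|\le2\ell s+C|X-\theta|$, Hölder's inequality gives

$$\|U-N\|_2\le\varepsilon^{1/4}\|U-N\|_4=O(\varepsilon^{1/4}\ell^2)=o(1).$$

Homogeneity gives $|m-h|\le(A+\delta)/B$. Thus

$$\mathbb EU\le h(\theta)+\frac{A+\delta}B+o(1),\qquad\|U-h(\theta)\|_2\le\frac{A+\delta}B+\delta\rho+o(1).$$

After multiplication by $\sigma_*/\sqrt n$, these inequalities give the conservativeness of $T^{\mathrm{Cons}}$ and both risk bounds.

**Step 6: Model B.** Let $\sigma_j^2$ be the variance of $P_j$. Conditionally on the data, split the noise added to $\sqrt n\,\bar Y_j$ into independent normal parts with variances $\delta/4$ and $(1+\delta)/4-\hat\sigma_j^2$. Replacing $\hat\sigma_j^2$ by $\sigma_j^2$ moves the second part by $O(n^{-1/2})$ in $L^1$. This holds because $\mathbb E|\hat\sigma_j^2-\sigma_j^2|=O(n^{-1/2})$ and the square root is Lipschitz on $[\delta/4,\infty)$.

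The $L^1$ Berry–Esseen inequality [Chen et al., 2011, Chapter 4] bounds the Wasserstein distance between $\sqrt n(\bar Y_j-\mu_j)$ and $\mathcal N(0,\sigma_j^2)$ by

$$\frac{C\,\mathbb E_{P_j}|Y-\mu_j|^3}{\sigma_j^2\sqrt n}\le\frac C{\sqrt n}.$$

If $\sigma_j=0$, the distance is zero. After convolution with the remaining $\mathcal N(0,\delta/4)$ noise, the total variation distance between two laws is at most a constant times their original Wasserstein distance.

Hence $X$ is within $O(n^{-1/2})=o(\varepsilon)$ of $\mathcal N(\theta,I)$ in total variation, uniformly over Model B. Also, $\mathbb E|X-\theta|^4$ is uniformly bounded. The argument of Step 5 therefore applies, and the factor $\sigma_*/\sigma=\sqrt{1+2\delta}$ is absorbed into $C_0\delta$. $\square$
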